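# The Capacity of In-Context Vector Arithmetic: A Cube-Root Law for Factual Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models answer some factual questions by adding a **task vector** to the representation of a query and decoding the sum. The existing theory of this mechanism gives each task its own answers. We determine its capacity when tasks share answers. For $K$ random relations on $n\ge K$ entities, the best accuracy over all embeddings of all dimensions is $\Theta(K^{-1/3})$, and this order is reached at dimension $\Theta(K^{2/3})$. This is one case of a law that is tight up to absolute constants for all numbers of tasks, queries, answers and vectors per task. We also prove that full-batch cross-entropy training reaches accuracy at most $\widetilde O(1/K)$, whatever networks compute the two summands, and that gradient descent attains order $1/K$. Training on a suitably hashed subset of the facts restores the optimal order.

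## 1 Introduction

During in-context learning (ICL), a transformer often summarizes its demonstrations in one vector that can be reused on new queries (Hendel et al., 2023; Todd et al., 2024). For several factual tasks, Merullo et al. (2024) found that this vector acts by addition, as in Word2Vec (Mikolov et al., 2013). Adding the vector for "capital" to the representation of `Poland` produces `Warsaw`.

**Role of Shared Answers.** Bu et al. (2025) analyze how a residual transformer trained on question-answer (QA) data acquires this mechanism. Their embeddings are additive by assumption, and each target answer belongs to one task. Factual knowledge is seldom so separated. `Warsaw` also answers "birthplace of" and "headquarters of", and a single query can have a different city for each of several relations. It is then unclear whether suitable embeddings exist.

> **Research Question 1.** If the embeddings may be chosen freely, how much of a knowledge base can vector arithmetic recall?

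**Role of Training.** Bu et al. train with cross-entropy and evaluate with the 0-1 loss. When only some facts can be recalled, these objectives may favor very different models.

> **Research Question 2.** Does cross-entropy training reach the capacity of vector arithmetic?

Our results hold for general typed knowledge bases. For $K$ random relations on $n\ge K$ entities, they read as follows.

1. **Capacity.** The optimal accuracy is $\Theta(K^{-1/3})$. With $r\le\sqrt K$ vectors per task and an oracle choosing among them, it is $\Theta((r^2/K)^{1/3})$.
2. **Dimension.** Up to a logarithmic factor, accuracy grows linearly with the dimension until $d=\Theta(K^{2/3})$. Further dimensions gain only a constant factor.
3. **Training.** Full-batch cross-entropy training achieves accuracy $O(\log^2(2K)/K)$, which is tight up to the logarithms. Gradient descent on a pruned training set achieves $\Theta(K^{-1/3})$.
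4. **Transformers and Word2Vec.** As a rule for recalling facts, in-context vector arithmetic has exactly the power of Word2Vec arithmetic. The architecture of Bu et al. can recall every fact, but only by letting the added vector depend on the query.

**Remark 1.1 (Scope).** We study linear decoding of the sum. Task vectors followed by further nonlinear layers are covered only by Proposition 3.4.

### 1.1 Related Work

**Task Vector Mechanism.** Chughtai et al. (2024) document additive contributions to factual recall. Dong et al. (2025) give a rank obstruction for task vectors in linear attention and propose using several vectors. Translation models such as TransE (Bordes et al., 2013) are known not to represent every knowledge graph (Kazemi and Poole, 2018). These obstructions do not determine the attainable accuracy.

**Storage of Factual Knowledge.** Nichani et al. (2025) show that transformers store a number of facts nearly linear in their parameter count, assuming disjoint answer sets. Ravfogel et al. (2026) treat random bijections with shared answers, using a nonlinear selector or one head per relation. Giorlandino et al. (2026) study the critical load of a linear memory with fixed random embeddings. Lee et al. (2026) determine its optimal recall above that load, and show that writing fewer facts helps. In these works capacity grows with the dimension. Our ceiling holds in every dimension.

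**Combinatorial Precedents.** The closest mathematical result is due to Nie et al. (2020). They show that the largest loose-triangle-free subhypergraph of a random triple system of density $p\ge n^{-3/2}$ has $p^{1/3}n^{2\pm o(1)}$ edges. Our construction adapts their method of random hashing and deletion, which also appears in Coppersmith and Winograd (1990). Using the quadratic weights of Strassen (1987) removes the subpolynomial loss. Their upper bound does not apply here, because the facts recalled by a model can contain many loose triangles. We instead use the uniqueness argument of Chow (1961) and Fishburn et al. (1991).

Bresler et al. (2025) locate an all-or-nothing threshold for recovering a hypergraph from pair counts. Our training bound needs the rate of decay beyond such a threshold. We obtain it with the entropy method of Radhakrishnan (1997) and Linial and Luria (2013).

## 2 Problem Design and Intuition

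**Notation.** We write $[r]=\{1,\dots,r\}$. Logarithms are natural, $H$ is Shannon entropy, and $\mathrm{LN}(\mathbf z)=\mathbf z/\|\mathbf z\|$.

### 2.1 Relational Data Modeling

**Schema.** A schema is a finite tripartite graph on tasks $\mathcal K$, queries $\mathcal X$ and answers $\mathcal Y$. Its edges record which pairs have compatible types. The task–query edges are the *questions*. They form a set $\Omega$ of size $N\ge1$. An answer $y$ is *admissible* for $(k,x)$ if $(k,x,y)$ is a triangle. We assume that, for positive integers $m,n,K$:

- every task–query edge lies in exactly $m$ triangles;
- every task–answer edge lies in exactly $n$ triangles;
- every query–answer edge lies in exactly $K$ triangles.

Thus there are $Nm/n$ task–answer edges and $Nm/K$ query–answer edges. The **load** is
$$\lambda=Kn/m .$$

In the *complete schema*, $K$ tasks act on $n$ queries and share $m$ answers. There, $\lambda$ is the average number of facts per answer, and "$K$ relations on $n$ entities" means $m=n$. At the other extreme, tasks with private answer sets have $K=1$, however many tasks there are.

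**Knowledge Base.** A knowledge base $F$ assigns an admissible answer to each question. We identify a question with its fact. A *random* knowledge base chooses these answers independently and uniformly. The empirical load of $F$ is
$$\lambda(F)=\frac1N\#\{(k,x,k',x'):\ F(k,x')=F(k',x)\ne F(k,x)\},$$
where all three pairs must be questions.

For random $F$, counting the choices of the common answer, of $x'$ and of $k'$ gives $\mathbb E\lambda(F)\le mnK/m^2=\lambda$. For every $F$ we have $\lambda(F)\le\max_y|F^{-1}(y)|$, since each tuple is determined by two facts with the same answer.

### 2.2 Vector Arithmetic Model

A model consists of vectors $\mathbf a_k,\mathbf b_x,\mathbf u_y\in\mathbb R^d$. Its logits are
$$z(y\mid k,x)=\langle\mathbf u_y,\mathbf a_k+\mathbf b_x\rangle. \tag{1}$$
When $d$ is unrestricted, these are exactly the functions $A(k,y)+B(x,y)$.

**Connection to Transformers.** Arbitrary networks may compute the two summands. The vector $\mathbf a_k$ may also be extracted from random demonstrations drawn independently of the query. Our capacity bounds hold for every choice of demonstrations, and hence on average.

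**Connection to Word2Vec.** Returning the answer nearest to $\mathbf a_k+\mathbf b_x$ maximizes $2\langle\mathbf u_y,\mathbf a_k+\mathbf b_x\rangle-\|\mathbf u_y\|^2$, which has the form $A+B$. Conversely, one extra coordinate equalizes the norms of the $\mathbf u_y$ in (1). With separate query and answer embeddings, the two rules therefore define the same predictors.

**Training Setup.** Let $p_\theta$ be the softmax of (1), and let
$$\mathcal L(\theta)=-\frac1N\sum_{q\in\Omega}\log p_\theta(F(q)\mid q).$$
Define the co-occurrence counts
$$R(k,y)=\#\{x:F(k,x)=y\},\qquad C(x,y)=\#\{k:F(k,x)=y\}.$$
Then
$$N\mathcal L=\sum_q\log\sum_y e^{z(y\mid q)}-\sum_{k,y}R(k,y)A(k,y)-\sum_{x,y}C(x,y)B(x,y). \tag{2}$$
As in classical log-linear models (Birch, 1963), the loss depends on $F$ only through $\mu=(R,C)$.

A learner is **count-based** if its answers are functions of $\mu$ and independent randomness. Suppose one network computes $\mathbf a_k$ from a QA prefix naming the task, and another computes $\mathbf b_x$ from the query. By (2), any optimizer that accesses the facts only through $\mathcal L$ and its derivatives is count-based. This includes full-batch gradient descent with random initialization and weight decay.

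**Test Setup.** A model *recalls* $q$ if $F(q)$ is the unique maximizer of its logits. Its *accuracy* is the fraction of questions recalled. Its *sampled accuracy* is $\frac1N\sum_qp_\theta(F(q)\mid q)$.

We also allow $r$ vectors $\mathbf a_{k,1},\dots,\mathbf a_{k,r}$ per task, and count a fact as recalled if any one of them recalls it. Let $\mathrm{Opt}_r(F)$ be the best accuracy over all such models in all dimensions. Let $\mathrm{Opt}^{(d)}(F)$ be the best accuracy with $r=1$ in dimension $d$.

## 3 Theoretical Results

Two rates govern the problem:
$$\alpha_r=\min\Big\{1,\ \max\Big\{\frac rm,\ \frac r{\sqrt n},\ \sqrt{\frac rK},\ \Big(\frac{r^2}{\lambda}\Big)^{1/3}\Big\}\Big\},$$
$$\beta=\min\Big\{1,\ \frac1m+\frac1n+\frac1K+\frac1\lambda\Big\}.$$

**Theorem 3.1 (Capacity Law).** *For every schema and every integer $r\ge1$, a random knowledge base satisfies*
$$\frac{\alpha_r}{18}\le\mathrm{Opt}_r(F)\le45\,\alpha_r$$
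*with probability at least $1-2e^{-\alpha_rN/72}$. Moreover, every knowledge base with $\lambda(F)\le\lambda$ satisfies $\mathrm{Opt}_r(F)\ge\alpha_r/9$.*

With one vector per task, constant accuracy on random facts requires one of $m,n,K,\lambda$ to be bounded. Private answer sets are one such case. The second assertion shows that random knowledge bases are the hardest at a given load, up to constants.

For $K\le n=m$ we have $\alpha_1=K^{-1/3}$. The same law holds for the random bijections of Ravfogel et al. (2026); see Remark B.3.

The next theorem identifies the dimension at which the ceiling is reached.

**Theorem 3.2 (Saturation in the Dimension).** *There is an absolute constant $c>0$ with the following property. In the complete schema, let $m\ge\max\{K,n\}$ and $8\le d\le\lambda^{2/3}$. With probability at least $1-2e^{-cdm}$, a random knowledge base satisfies*
$$c\,\frac d\lambda\le\mathrm{Opt}^{(d)}(F)\le16\kappa\,\frac d\lambda,\qquad \kappa=\frac{\log(2m)}{\log(2dm/\lambda)}.$$

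Here $\kappa\le2$ whenever $d\ge\sqrt\lambda$ or $\lambda\le\sqrt m$. Since $\alpha_1=\lambda^{-1/3}$ in this regime, dimension of order $\lambda^{2/3}$ is necessary and sufficient to come within a constant factor of capacity.

We turn to training. Below, *plain gradient descent* fixes orthonormal $\mathbf u_y$, starts all $\mathbf a_k,\mathbf b_x$ at zero, and uses step size $1/2$.

**Theorem 3.3 (Cross-Entropy Disparity).** *Let $F$ be a random knowledge base on any schema, and put $\ell=\log(e^2/\beta)$.*

1. *Every count-based learner answers at most a fraction $50\beta\ell^2$ of the questions correctly in expectation, under any decoding rule.*
2. *Any model $\theta(F)$ with $\mathcal L(\theta)\le\inf\mathcal L+\varepsilon$, however obtained, has expected sampled accuracy at most $100\beta\ell^2+4\varepsilon$. The infimum is over all dimensions.*
3. *Under plain gradient descent on $\mathcal L$, the limit inferior of the expected sampled accuracy is at least $\beta/5$. If $K=1$, every fact is eventually recalled.*
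4. *A randomized polynomial-time rule selects a set $S\subseteq\Omega$ such that polynomially many steps of plain gradient descent, on the average cross-entropy over $S$, give expected accuracy at least $\alpha_1/9$ and expected sampled accuracy at least $\alpha_1/18$. Both are measured on all of $\Omega$.*

For example, take $K=m=n$, so that there are $n^2$ facts. Training on all of them yields $O(n\log^2n)$ correct answers. Training on the selected subset yields $\Theta(n^{5/3})$.

Finally, we quantify what is needed to exceed the ceiling.

**Proposition 3.4 (Beyond Addition).**

1. *Fix a finite family $\mathcal G$ of functions $G(k,x,y)$ and a number $\gamma\in(0,1]$. For random $F$, the probability that some logits $G+A+B$ with $G\in\mathcal G$ have accuracy at least $\gamma$ is at most $|\mathcal G|\,(e^3\beta/\gamma^3)^{\gamma N}$.*
2. *For every $F$, the one-head residual transformer of Bu et al. (2025), with freely chosen embeddings of dimension $|\mathcal K|+2$, can recall all facts from QA prompts.*

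For constant accuracy and small $\beta$, the nonadditive part of a network must therefore hold $\Omega(N\log(1/\beta))$ bits by itself. Part 2 is a simple relative of the selectors of Ravfogel et al. (2026). Together with Theorem 3.1, it separates this transformer from Word2Vec arithmetic of any dimension.

## 4 Proof Idea

### 4.1 Capacity: Counts and Hashes

A set of facts that an additive model recalls is determined by its questions and its two tables of counts. At the scale of capacity these tables have short descriptions. A union bound over them gives an upper bound in which the dimension never appears.

For the lower bound, consider the cube-root regime. A wrong answer competes at $(k,x)$ when it co-occurs with both $k$ and $x$. There are about $\lambda$ such answers. Keeping a random fraction $1/L$ of the facts leaves $\lambda/L^2$ competitors, which gives accuracy only $\lambda^{-1/2}$.

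Instead, hash all tokens to integers of order $L$, and keep the facts satisfying $h(y)=h(k)+h(x)+1$. Vector arithmetic can check this equation, because the only nonadditive term of $(h(y)-h(k)-h(x)-1)^2$ does not involve $y$. The check removes another factor $L$ of the competitors. Taking $L\approx\lambda^{1/3}$ then suffices.

### 4.2 Training: An Entropy Comparison

Recovering $F$ from its counts is a matching problem. In the same regime, the entropy of the unknown matching is at least $N(\log\lambda-2)$. Revealing the matching in random order gives the same upper bound, with an error of only $O(N\log^2\lambda/\lambda)$. A learner with accuracy $\gamma$ would shorten this description by roughly $\gamma N\log(\gamma\lambda)$. The saving cannot exceed the error.

## 5 Conclusion, Limitations, and Future Work

We have determined, up to constants, how much random relational knowledge vector arithmetic can recall. We have also shown that cross-entropy training can fall polynomially short of this capacity.

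The constants are not optimized, so the upper bounds are informative only when $m,n,K,\lambda$ are large. Logarithmic gaps remain in Theorems 3.2 and 3.3. The upper bounds concern random facts, and structured tasks such as integer addition can be easier. Minibatch training is covered only through part 2 of Theorem 3.3. Sharp constants, nonuniform answer frequencies, and experiments on pretrained models are left for future work.

## A Preliminary Lemmas

**Lemma A.1 (Boucheron et al., 2000).** *Let $V\ge0$ be a function of independent variables. Suppose that for each $i$ there is a function $V_i$ not depending on the $i$th variable, with $0\le V-V_i\le1$ and $\sum_i(V-V_i)\le V$. Then $\Pr(V\le\mathbb EV/2)\le e^{-\mathbb EV/8}$.*

This applies to $V=N\,\mathrm{Opt}_r(F)$ and to $V=N\,\mathrm{Opt}^{(d)}(F)$. Let $V_q$ be the largest number of facts other than $q$ that one model recalls. Then $V-V_q\in\{0,1\}$, and this difference vanishes outside any fixed optimal set of recalled facts.

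**Lemma A.2 (Warren, 1968).** *If $M\ge P$, then $M$ real polynomials of degree at most two in $P$ variables attain at most $(8eM/P)^P$ sign patterns in $\{-,+\}^M$.*

**Lemma A.3.** *Let $\mathcal L_S$ be the average cross-entropy over a nonempty set $S\subseteq\Omega$. For every pair of tables $\theta=(A,B)$, plain gradient descent on $\mathcal L_S$ satisfies*
$$\mathcal L_S(\theta_T)\le\mathcal L_S(\theta)+\|\theta\|^2/T .$$

*Proof.* The Hessian of log-sum-exp lies between $0$ and $I$, and $\|A(k,\cdot)+B(x,\cdot)\|^2\le2\|\theta\|^2$. So $\mathcal L_S$ is convex and $2$-smooth. With step size $1/2$ the loss is nonincreasing, and the standard descent inequality reads
$$\mathcal L_S(\theta_{t+1})\le\mathcal L_S(\theta)+\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2 .$$
Sum over $t<T$ and use $\theta_0=0$. ∎

## B The Capacity Law

### B.1 Counting Recallable Sets

**Lemma B.1.** *Fix a function $G(k,x,y)$ and an integer $s=\gamma N\in[N]$. For random $F$, the probability that some logits $G(k,x,y)+A(k,j,y)+B(x,y)$, with $j\in[r]$, recall at least $s$ facts is at most*
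$$\Big[e^3\Big(\frac r{\gamma m}+\frac{r^2}{\gamma^2n}+\frac r{\gamma^2K}+\frac{r^2}{\gamma^3\lambda}\Big)\Big]^s. \tag{3}$$

*Proof.* Fix a set $S$ of $s$ questions and a map $j:S\to[r]$. Call an admissible assignment $f:S\to\mathcal Y$ *realizable* if some $(A,B)$ makes $f(q)$ the unique maximizer at every $q\in S$, using index $j(q)$. Associate to $f$ the number of occurrences of each triple $(k,j,y)$ and of each pair $(x,y)$.

Suppose that distinct realizable assignments $f,f'$ have the same counts, and let $(A,B)$ realize $f$. Summed over $S$, the logits at $f$ strictly exceed those at $f'$. The sums of the $A$ terms and of the $B$ terms agree, since they depend only on the counts. Hence
$$\sum_{q\in S}G(q,f(q))>\sum_{q\in S}G(q,f'(q)).$$
A model realizing $f'$ gives the reverse inequality, a contradiction. So the counts determine a realizable assignment.

The two count tables have $rNm/n$ and $Nm/K$ entries, and each sums to $s$. The number of nonnegative integer tables with $E$ entries and sum $s$ is at most $\binom{E+s}{s}\le[e(1+E/s)]^s$. There are at most $(er/\gamma)^s$ choices of $(S,j)$. Each assignment agrees with $F$ with probability $m^{-s}$. The union bound is therefore
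$$\Big[\frac{e^3r}{\gamma m}\Big(1+\frac{rm}{\gamma n}\Big)\Big(1+\frac m{\gamma K}\Big)\Big]^s,$$
which expands to (3). ∎

### B.2 The Hashing Construction

Fix $F$ and an integer $L\ge r$. Independently choose each $h(k)$ and $h(x)$ uniformly in $\{0,\dots,L-1\}$, and each $h(y)$ uniformly in $[3L]$. Call $q=(k,x)$ *kept* if
$$j(q):=h(F(q))-h(k)-h(x)\in[r].$$
Each question is kept with probability exactly $r/(3L)$.

Let $I(k,j,y)$ indicate that some kept question $(k,x')$ has answer $y$ and index $j$. Let $J(x,y)$ indicate that some kept question $(k',x)$ has answer $y$. Define
$$\begin{aligned}A(k,j,y)&=I(k,j,y)+2h(y)(h(k)+j)-h(y)^2,\\ B(x,y)&=J(x,y)+2h(y)h(x).\end{aligned}\tag{4}$$

A *rival* of a kept question $q=(k,x)$ is an answer $y'\ne F(q)$ with
$$h(y')=h(F(q)),\qquad I(k,j(q),y')=J(x,y')=1 .$$

**Lemma B.2.** *The model (4) recalls every kept question that has no rival, with margin at least one. Moreover,*
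$$\frac1N\sum_q\Pr\nolimits_h(q\text{ has a rival}\mid q\text{ is kept})\le\frac13\min\Big\{\frac mL,\ \frac n{L^2},\ \frac{Kr}{L^2},\ \frac{\lambda(F)r}{L^3}\Big\}. \tag{5}$$

*Proof.* Up to a term independent of $y$, the logit equals
$$I(k,j,y)+J(x,y)-(h(y)-h(k)-h(x)-j)^2 .$$
At a kept question with $j=j(q)$, this is $2$ for the true answer. It is at most $1$ for every wrong answer that is not a rival.

Now fix $q=(k,x)$ and $y=F(q)$. Condition on values of $h(k),h(x),h(y)$ for which $q$ is kept. A rival $y'$ comes with kept questions $(k,x')$ and $(k',x)$, both with answer $y'$, the first with index $j(q)$. Thus $x'\ne x$, $k'\ne k$, and $y'$ is admissible for $q$. For fixed $y',x',k'$, three independent events must occur:

- $h(y')=h(y)$, with probability $1/(3L)$;
- $h(x')=h(x)$, with probability $1/L$;
- $h(y)-h(k')-h(x)\in[r]$, with probability at most $r/L$.

Four union bounds give the four terms of (5).

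1. Use the first event, and sum over the at most $m$ choices of $y'$.
2. Use the first two events, and sum over $x'$, with $y'=F(k,x')$. The edge $(k,F(k,x'))$ lies in $n$ triangles, so there are at most $Nn$ relevant pairs $(q,x')$.
3. Use the first and third events, and sum over $k'$, with $y'=F(k',x)$. Similarly, there are at most $NK$ relevant pairs $(q,k')$.
4. Use all three events. There are $N\lambda(F)$ relevant triples $(q,k',x')$. ∎

### B.3 Proof of Theorem 3.1

*Lower bound.* Take $L=\lceil r/\alpha_r\rceil$. Then
$$r\le L\le2r/\alpha_r,\qquad L\ge\min\{m,\sqrt n,\sqrt{Kr},(\lambda r)^{1/3}\}.$$
If $\lambda(F)\le\lambda$, the right side of (5) is at most $1/3$. For random $F$, its expectation is at most $1/3$. In both cases, the set $S$ of kept questions without rivals satisfies
$$\mathbb E|S|\ge N\cdot\frac r{3L}\cdot\frac23\ge\frac{\alpha_rN}9. \tag{6}$$
This proves the deterministic assertion. It also gives $\mathbb E\,\mathrm{Opt}_r\ge\alpha_r/9$ for random $F$. By Lemma A.1, $\mathrm{Opt}_r\ge\alpha_r/18$ except with probability at most $e^{-\alpha_rN/72}$.

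*Upper bound.* We may assume $45\alpha_r<1$. Apply Lemma B.1 with $G=0$ and $s=\lceil45\alpha_rN\rceil$. The bracket in (3) is at most
$$e^3\big(45^{-1}+2\cdot45^{-2}+45^{-3}\big)<\tfrac12 .$$
The failure probability is thus at most $2^{-45\alpha_rN}\le e^{-\alpha_rN/72}$. ∎

**Remark B.3 (Bijections).** In the complete schema with $m=n$, let the maps $F(k,\cdot)$ be independent uniform bijections. Every answer occurs $K=\lambda$ times, so the deterministic lower bound applies. Since $n!/(n-t)!\ge(n!)^{t/n}\ge(n/e)^t$, any $s$ prescribed facts hold with probability at most $(e/n)^s$. Thus (3) holds with $e^4$ in place of $e^3$, and the upper bound holds with $120$ in place of $45$.

### B.4 Proof of Proposition 3.4

For part 1, we may assume $e^3\beta/\gamma^3<1$. Apply Lemma B.1 with $r=1$ and $s=\lceil\gamma N\rceil$. Its bracket is at most $e^3\beta/\gamma^3$. Sum over $G\in\mathcal G$.

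For part 2, recall the architecture. On a prompt $[\mathbf T_1,\mathbf T_2,\mathbf T_3]$ it outputs
$$\mathrm{LN}(\pi_1\mathbf W_V\mathbf T_1+\pi_2\mathbf W_V\mathbf T_2)+\mathbf T_3,\qquad \pi_l\propto\exp\langle\mathbf W_K\mathbf T_l,\mathbf W_Q\mathbf T_3\rangle .$$
Number the answers $1,\dots,|\mathcal Y|$. Take orthonormal vectors $\mathbf f$, $\boldsymbol\nu$ and $\mathbf t_k$ for $k\in\mathcal K$. Use the prompt $[\boldsymbol\nu,\mathbf t_k,\mathbf b_x]$, with
$$\mathbf b_x=\sum_{k:(k,x)\in\Omega}\log F(k,x)\,\mathbf t_k,\qquad \mathbf u_y=\mathrm{LN}(y\mathbf f+\boldsymbol\nu).$$
Let $\mathbf W_K=\mathbf W_Q=I$, $\mathbf W_V\mathbf t_k=\mathbf f$ and $\mathbf W_V\boldsymbol\nu=\boldsymbol\nu$. Then $\pi_2/\pi_1=F(k,x)$, and the output is $\mathbf u_{F(k,x)}+\mathbf b_x$. The $\mathbf u_y$ are distinct unit vectors orthogonal to $\mathbf b_x$, so the true answer has the unique largest logit. ∎

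## C Proof of Theorem 3.2

Here $N=\lambda m$ and $d\le\lambda\le m$.

*Lower bound.* Put $w=\lfloor(d-4)/4\rfloor\ge d/12$. Run the construction of Appendix B.2 with $r=1$ and $L=\lceil3\lambda/w\rceil$. Then $\lambda^{1/3}\le L\le48\lambda/d$. On average over $F$ and $q$, a kept question has a rival with probability at most $1/3$.

Condition on the answer and the three hash values of a kept question. Any other question has the same answer with probability $1/m$. It is then kept with probability at most $1/L$, because its task or its query has a fresh hash value. The expected number of other kept questions with this answer is therefore at most $\lambda/L\le w/3$. By Markov's inequality, there are $w$ or more with probability at most $1/3$.

Let $S$ consist of the kept questions that have no rival and whose answer is used by at most $w$ kept questions. Then
$$\mathbb E|S|\ge\frac N{9L}\ge\frac{dm}{432}.$$

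We encode $S$ by polynomials, in the manner of Alon et al. (1985). Identify tasks and queries with integers, and set
$$P_y(k)=\prod(k-k'),\qquad Q_y(x)=\prod(x-x').$$
Both products run over the questions $(k',x')\in S$ with answer $y$. Use the logits
$$-P_y(k)^2-Q_y(x)^2+2h(y)(h(k)+h(x)+1)-h(y)^2 .$$
The first two terms need $2w+1$ coordinates each, and the rest need two. So these logits have the form (1) in dimension $4w+4\le d$.

Up to a term independent of $y$, they equal
$$-P_y(k)^2-Q_y(x)^2-(h(y)-h(k)-h(x)-1)^2 .$$
On $S$ this vanishes at the true answer, and any other zero would be a rival. Hence all of $S$ is recalled. Lemma A.1 completes the lower bound.

*Upper bound.* The differences $\langle\mathbf u_y-\mathbf u_{y'},\mathbf a_k+\mathbf b_x\rangle$ with $y\ne y'$ are at most $m^4$ nonzero quadratic polynomials in $P\le3dm$ variables. A small perturbation of a model makes them all nonzero and preserves its recalled facts. Their signs then determine all predictions.

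Apply Lemma A.2 with $M=\max\{P,m^4\}$, repeating polynomials if necessary. The number of prediction tables is at most $(8em^4)^{3dm}\le(2m)^{15dm}$.

Let $s=\lceil16\kappa dm\rceil$, and note that $\kappa\ge1$. A fixed table agrees with $F$ in at least $s$ places with probability at most
$$\binom Ns m^{-s}\le\Big(\frac{e\lambda}s\Big)^s\le\Big(\frac\lambda{2dm}\Big)^{16\kappa dm}=(2m)^{-16dm}.$$
Except with probability $(2m)^{-dm}$, every model therefore has accuracy at most $(s-1)/N\le16\kappa d/\lambda$. ∎

## D Proof of Theorem 3.3

### D.1 Count-Based Learners

Condition on the learner's randomness, including that used in decoding. Its answers are then a function of $\mu$. Let $Z$ be the set of correctly answered questions, and let $\gamma=\mathbb E|Z|/N$.

The claim is trivial if $\beta>1/5$ or $\gamma<\beta$, so assume otherwise. Then
$$\beta\lambda=(1+n/m)(1+K/m),\qquad 1/\lambda\le\beta. \tag{7}$$

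**Step 1: A matching with large entropy.** Create *left slots* $(k,y,i)$ for $i\in[R(k,y)]$, and *right slots* $(x,y,i)$ for $i\in[C(x,y)]$. Given $F$, distribute the slots of each pair $(k,y)$ and each pair $(x,y)$ among the corresponding facts, by independent uniform bijections.

Each fact now joins one left slot to one right slot. Call the resulting perfect matching $\Pi$. It determines $F$ and all the bijections, so
$$H(\Pi\mid\mu)=H(F\mid\mu)+\mathbb E\sum\log R(k,y)!+\mathbb E\sum\log C(x,y)!.$$

Each of the $Nm/n$ counts $R(k,y)$ has mean $n/m$. Bounding its entropy by its cross-entropy against the Poisson law of that mean gives
$$H(R)\le N\big(1-\log(n/m)\big)+\mathbb E\sum\log R(k,y)!.$$
The same holds for $C$, with $K$ in place of $n$. Since $H(F\mid\mu)\ge N\log m-H(R)-H(C)$, we obtain
$$H(\Pi\mid\mu)\ge N(\log\lambda-2). \tag{8}$$

**Step 2: Describing the correct facts.** We bound the same entropy from above by revealing $\Pi$ in stages. First reveal $Z$. By subadditivity and concavity of entropy, this costs at most $N\gamma\log(e/\gamma)$.

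The answers on $Z$ are now known. Next reveal the two slots of each fact in $Z$. For $q=(k,x)$, write $R_q=R(k,F(q))$ and $C_q=C(x,F(q))$. This stage costs at most $\mathbb E\sum_{q\in Z}\log(R_qC_q)$.

We have $R_q\sim1+\mathrm{Bin}(n-1,1/m)$. Put $\bar R=1+n/m$. The inequality $e^z\le1+2z$ on $[0,1]$ gives $\mathbb Ee^{R_q/\bar R}\le e^2$. A uniformly random question lies in $Z$ with probability $\gamma$, so $\mathbb E[e^{R_q/\bar R}\mid q\in Z]\le e^2/\gamma$. Two applications of Jensen's inequality yield
$$\mathbb E[\log R_q\mid q\in Z]\le\log\bar R+\log\log(e^2/\gamma).$$
The same argument applies to $C_q$. By (7) and $\gamma\ge\beta$, the total cost of Step 2 is at most
$$N\gamma\log\frac{e\beta\lambda\ell^2}{\gamma}. \tag{9}$$

**Step 3: Describing the remaining facts.** Give every answer and every possible left slot an independent uniform priority in $[0,1]$. Reveal the partners of all left slots in decreasing order of the priority of their answer. Within one answer, use decreasing order of slot priority. Slots of facts in $Z$ cost nothing.

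Consider the turn of the left slot of $q=(k,x)$, and let $y=F(q)$. Call a right slot $(x',y,i)$ *available* if:

- $(k,x')\in\Omega$;
- it is not the partner of an earlier left slot;
- no earlier left slot $(k,y',\cdot)$ with $y'\ne y$ has a partner $(x',y',\cdot)$.

The available set is determined by $\mu$ and the earlier partners, and it contains the true partner. Let $X_q$ be its size. By the chain rule, averaged over the priorities, Step 3 costs at most $\mathbb E\sum_{q\notin Z}\log X_q$.

Define
$$D_q=\sum_{x':(k,x')\in\Omega}C(x',y),\qquad O_q=\sum_{x':F(k,x')=y}C(x',y).$$
Condition on $\Pi$, on the priority $t$ of $y$, and on the priority $v$ of the current left slot. Consider a right slot, other than the true partner, that satisfies the first condition. It is available with probability $v$ if $F(k,x')=y$, and with probability $vt$ otherwise. The conditional mean of $X_q$ is thus at most $1+vO_q+vtD_q$.

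Put $D_q^+=\max\{D_q,\lambda/2\}$. Since $\int_0^1\!\int_0^1\log(vt\lambda)\,dv\,dt=\log\lambda-2$, Jensen's inequality gives
$$\mathbb E[\log X_q\mid\Pi]\le\log\lambda-2+\Delta_q,$$
where
$$\Delta_q=\int_0^1\!\!\int_0^1\log\frac{1+vO_q+vtD_q^+}{vt\lambda}\,dv\,dt\ \ge\ -\log2 .$$

We now bound $\mathbb E\Delta_q$. Given $F(q)=y$, exactly $n$ queries $x'$ form a triangle with $(k,y)$. For each of them, exactly $K$ questions $(k',x')$ admit $y$. Consequently,
$$D_q\sim1+\mathrm{Bin}(Kn-1,1/m),\qquad \mathbb EO_q=\Big(1+\frac{n-1}m\Big)\Big(1+\frac{K-1}m\Big)\le\beta\lambda .$$
The mean of $D_q$ lies in $[\lambda,\lambda+1]$, and its variance is at most $\lambda$. Chebyshev's inequality gives $\Pr(D_q<\lambda/2)\le4/\lambda$, so $\mathbb ED_q^+\le\lambda+3$. By Jensen's inequality and (7), with $\delta=5\beta\le1$,
$$\mathbb E\Delta_q\le\int_0^1\!\!\int_0^1\log\Big(1+\frac\delta{vt}\Big)dv\,dt=\int_0^1\log\Big(1+\frac\delta z\Big)\log\frac1z\,dz .$$
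Bound $\log(1+\delta/z)$ by $\delta/z$ for $z\ge\delta$, and by $\log(2\delta/z)$ for $z<\delta$. With $u=\log(1/\delta)$, the integral is at most
$$\delta\big[u^2/2+(1+\log2)u+2+\log2\big]\le\delta(u+2)^2\le5\beta\ell^2 .$$

Finally, $\sum_{q\notin Z}\Delta_q\le\sum_q\Delta_q+|Z|\log2$. The cost of Step 3 is therefore at most
$$N(1-\gamma)(\log\lambda-2)+5N\beta\ell^2+N\gamma\log2. \tag{10}$$

**Step 4: Comparison.** The right side of (8) is at most the sum of (9) and (10). Rearranging gives
$$\gamma\log\frac{\gamma}{2e^3\beta\ell^2}\le5\beta\ell^2 .$$
If $\gamma>50\beta\ell^2$, the left side exceeds $50\log(25/e^3)\,\beta\ell^2>10\beta\ell^2$. This is a contradiction, which proves part 1. ∎

### D.2 Approximate Minimizers

By (2), we can choose a model $\theta'$ as a function of $\mu$ alone, with $\mathcal L(\theta')\le\inf\mathcal L+\varepsilon$. Write $p,p'$ for the predictive distributions of $\theta,\theta'$, and set
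$$\phi_q=\sum_y\sqrt{p(y\mid q)\,p'(y\mid q)} .$$
The average of the two logit functions is again additive. Its loss is
$$\tfrac12\big(\mathcal L(\theta)+\mathcal L(\theta')\big)+\frac1N\sum_q\log\phi_q ,$$
and this is at least $\inf\mathcal L$. Hence $\frac1N\sum_q(1-\phi_q)\le-\frac1N\sum_q\log\phi_q\le\varepsilon$.

At each question, $\|\sqrt p-\sqrt{p'}\|^2=2(1-\phi_q)$. It follows that
$$p(F(q)\mid q)\le2p'(F(q)\mid q)+4(1-\phi_q).$$
Average over $q$ and $F$, and apply part 1 to sampling from $p'$. This proves part 2. ∎

### D.3 Gradient Descent on All Facts

Let $w_q$ be the number of wrong answers $y$ at $q=(k,x)$ with $R(k,y)>0$ and $C(x,y)>0$. Its average over $q$ satisfies
$$\bar w\le\min\{m-1,\ n-1,\ K-1,\ \lambda(F)\}.$$
The first bound holds because these answers are admissible, and the last follows from the definition of $\lambda(F)$. For the second, at most $N$ edges $(k,y)$ have positive count, and each lies in at most $n-1$ triangles that are not facts. The third is symmetric.

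Apply Lemma A.3 to the tables $A=M\mathbf 1\{R>0\}$ and $B=M\mathbf 1\{C>0\}$. Letting $T\to\infty$ and then $M\to\infty$ gives
$$\limsup_T\mathcal L(\theta_T)\le\frac1N\sum_q\log(1+w_q)\le\log(1+\bar w).$$
If $K=1$, the loss tends to zero, so every fact is eventually recalled.

In general, the sampled accuracy is at least $e^{-\mathcal L}$ by Jensen's inequality. The limit inferior of its expectation is thus at least
$$\frac1{1+\mathbb E\bar w}\ge\max\Big\{\frac1m,\frac1n,\frac1K,\frac1{1+\lambda}\Big\}\ge\frac\beta5 .$$
The last step uses $1/\lambda\le2/(1+\lambda)$ when $\lambda\ge1$, and $\beta\le1$ when $\lambda<1$. This proves part 3. ∎

### D.4 Gradient Descent on Pruned Facts

Take the set $S$ in (6), with $r=1$. It is computable in polynomial time, and $\mathbb E|S|\ge\alpha_1N/9$. If $S$ is empty, no training is needed.

Otherwise, the tables (4) recall $S$ with margin one. Since $L\le m$, their entries have magnitude at most $10m^2$. Multiply them by $M=\log(4N|\mathcal Y|)$ to obtain $\theta$. Then
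$$\mathcal L_S(\theta)\le|\mathcal Y|e^{-M}=\frac1{4N},\qquad \|\theta\|^2\le100\,m^4M^2|\mathcal Y|\,(|\mathcal K|+|\mathcal X|).$$
For $T\ge4N\|\theta\|^2$, Lemma A.3 gives $\mathcal L_S(\theta_T)\le1/(2N)$. Each fact in $S$ then has loss at most $1/2<\log2$, so its answer has probability greater than $1/2$.

The accuracy on $\Omega$ is therefore at least $|S|/N$, and the sampled accuracy is at least $|S|/(2N)$. Taking expectations proves part 4. ∎
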